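# Exact Thresholds for Horizon-Free Policy Mixture in Maximum Entropy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Agents in decentralized reinforcement learning merge their policies by exchanging segments, averaging parameters or averaging action distributions. However, a mixture of $\epsilon$-optimal policies can lose order $H\epsilon$, where $H$ is the effective horizon. We determine exactly when entropy regularization at temperature $\alpha$ removes this amplification. For policies that are $\epsilon_i$-optimal at every state, the worst-case loss of segment mixture and of logit averaging is bounded independently of the horizon if and only if $u=\sum_i(1-e^{-\epsilon_i/\alpha})<1$. Below this threshold, the best possible bound in terms of $u$ for segment mixture is exactly $\alpha u/z$, where $z\in(0,1)$ solves $z\log z-z+1=u$. It does not depend on the state space, the action space or the reward scale. Above the threshold, the loss is $\Omega(H)$. Averaging action distributions has no threshold, but its worst-case loss is doubly exponential in $\epsilon/\alpha$. Finally, when $f$ of $N$ received policies are arbitrary, a data-free rule with horizon-free loss exists if and only if $\epsilon<\alpha\log\frac{N-f}{f}$, and an order-statistic rule attains this limit.

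## I. INTRODUCTION

Exchanging policies is an inexpensive way for Reinforcement Learning (RL) agents to cooperate, since neither trajectories nor critics are transmitted. Each agent must then turn several received policies into one.

### A. Problem Statement and Motivation

Yu, Li, Liang and Zhao [1] study this step for Soft Actor-Critic agents [2], under Maximum Entropy RL (MERL). They assemble a referential policy from segments sent by neighbors, and mix it in only after estimating its advantage. Their improvement bound, like those of [3], [4], carries a penalty of order $H^2$, where $H=1/(1-\gamma)$. It therefore supports only small mixture weights. Behind this design lies a more basic question: *if the policies being mixed are good, how bad can the mixture be?*

Without entropy, the answer is discouraging. Consider two states, in each of which an agent may exit at no cost, or pay $\epsilon/2$ and move to one of the two states uniformly at random. Agent $i$ pays in state $i$ and exits in the other. Both agents are $\epsilon$-optimal, yet the policy that takes state $i$ from agent $i$ never exits and loses $H\epsilon/2$.

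With entropy, all good policies are close to a single optimal one. However, each is close only along its own trajectories, and a mixture visits states with different frequencies. The direct estimate of the loss is still $H\epsilon$. We show that the true loss has a phase transition in $\epsilon/\alpha$, and we locate it.

### B. Contribution

- We prove a horizon-free loss bound that covers segment mixture, logit averaging and entrywise medians, on arbitrary state spaces and with no step-size restriction (Theorem 1).
- We show that both the threshold and the function in this bound are exact (Theorem 2).
- We separate distribution averaging from logit averaging. The former is horizon-free at every accuracy and for any number of agents, with doubly exponential growth in $\epsilon/\alpha$ (Theorem 3).
- We find the exact limit of fault tolerance among all data-free merging rules, and give a rule that reaches it (Theorem 4).

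### C. Related Works

The closest results are the mixture and trust-region bounds of [1], [3], [4], and the bounds for policies that are greedy for one or several approximate value functions [5], [6]. All of them grow with the horizon. In MERL, products of policies for different tasks are analyzed in [7], [8] through divergences accumulated over time, and log-policies are averaged over a network in [9]. Ref. [10] uses the temperature to control the statewise disagreement between training runs. We know of no earlier horizon-free bound or threshold for the loss of a mixture. Table I summarizes the comparison.

Entrywise medians are standard in robust distributed learning [11], and robust federated Q-learning is studied in [12]. Consensus sampling [13] uses order statistics of the probabilities that several models give to a complete output. Our rules act on one step at a time.

Our tools have classical sources. The gap identity (1) is known; see [14]. Lemma 3 is a discrete-time relative of Khas'minskii's lemma [15] and of the invariance of BMO martingales under a change of measure [16]. The use of an explicit concave potential follows the Bellman function method, applied to related entropy conditions in [17].

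**TABLE I. Comparison with related literature.**

| References | Object analyzed | Dependence on the horizon |
|---|---|---|
| [1], [3], [4] | One mixture or trust-region step | $H^2$ |
| [5], [6] | Greedy policy of approximate values | $H$ |
| [7], [8] | Product of policies for different tasks | Accumulated divergences |
| **This work** | Mixtures of near-optimal soft policies | None below an exact threshold |

### D. Paper Organization

Section II fixes notation and Section III formulates the problem. Section IV states the mixture theorems. Section V treats faulty neighbors, Section VI gives examples, and Section VII concludes. All proofs are in the Appendix.

## II. PRELIMINARY

Consider a Markov Decision Process (MDP) with a measurable state space $\mathcal S$, transition kernel $p$, rewards $r\in[0,R]$ and discount $\gamma\in(0,1)$. The action space $\mathcal A$ carries a finite nonzero measure, such as counting measure or Lebesgue measure on a box, and $\int$ denotes integration over actions. A policy $\pi(a|s)$ is a stationary density. Logarithms are natural, and $\|\cdot\|$ is the supremum over states. Write

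$$\mathcal Pg(s,a)=\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}g(s'),\qquad \mathcal P_\pi g=\int\pi\,\mathcal Pg,\qquad G_\pi=\sum_{t\ge0}\mathcal P_\pi^t .$$

For $\alpha>0$, the soft value of $\pi$ is $V^\pi=G_\pi\int\pi(r-\alpha\log\pi)$. Its average under an initial distribution is $\eta(\pi)$. The optimal value $V^*$ is the bounded solution of $V^*=\alpha\log\int e^{(r+\mathcal PV^*)/\alpha}$, and the optimal policy is $q=e^{(r+\mathcal PV^*-V^*)/\alpha}>0$.

Let $\phi(y)=y\log y-y+1$, with $\phi(0)=1$, and let

$$k_\pi(s)=\mathrm{KL}\big(\pi(\cdot|s)\,\|\,q(\cdot|s)\big)=\int q\,\phi(\pi/q).$$

Since $\int\pi(r-\alpha\log\pi)=-\alpha k_\pi+V^*-\mathcal P_\pi V^*$, telescoping gives

$$D_\pi:=\frac{V^*-V^\pi}{\alpha}=G_\pi k_\pi,\qquad D_\pi=k_\pi+\mathcal P_\pi D_\pi. \tag{1}$$

The *loss* of $\pi$ is $\mathcal L(\pi)=\|V^*-V^\pi\|$. The policy is *$\epsilon$-optimal* if $\mathcal L(\pi)\le\epsilon$.

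For $u\in(0,1)$, let $z(u)$ be the unique root of $\phi(z)=u$ in $(0,1)$, and set

$$\Phi(u)=u/z(u). \tag{2}$$

Then $\Phi(u)\sim u$ as $u\to0$, and $\Phi(u)\sim\frac1{1-u}\log\frac1{1-u}$ as $u\to1$.

We use four standard facts.

- **(F1)** If $b,c,W\ge0$, $W$ is bounded and $c+\mathcal P_\pi W\le b+W$, then $G_\pi c\le G_\pi b+W$. This follows by iteration.
- **(F2)** If $\psi$ is concave and $\psi(0)=0$, then $\mathcal P\psi(g)\le\psi(\mathcal Pg)$. This is Jensen's inequality with mass $1-\gamma$ placed at zero.
- **(F3)** $\rho y\le\phi(\rho)+e^y-1$ for all $\rho\ge0$ and $y\in\mathbb R$.
- **(F4)** $\int\nu g\le\mathrm{KL}(\nu\|\omega)+\log\int\omega e^g$ for densities $\nu,\omega$ and bounded $g$.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

*1) Local Learning Phase:* Agents $1,\dots,n$ train on copies of the same MDP, by any method. Agent $i$ obtains an $\epsilon_i$-optimal policy $\pi_i$, where $\epsilon_i>0$. Guarantees of this form hold, for example, for entropy-regularized natural policy gradient [18]. We assume no independence between the agents' errors.

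*2) Communication-Assisted Mixing Phase:* The received policies are combined into a measurable table $\mu(a|s)\ge0$, which is then normalized:

$$\pi_{\rm mix}(a|s)=\mu(a|s)/Z(s),\qquad Z(s)=\int\mu(a|s).$$

The table has *depth $m$* if, at every $(s,a)$, at least $m$ of the numbers $\pi_i(a|s)$ are at most $\mu(a|s)$, and at least $m$ of them are at least $\mu(a|s)$. The following rules have depth 1.

- **Segment mixture:** $\mathcal S$ is partitioned into sets $\mathcal S_i$, and $\mu=\pi_i$ on $\mathcal S_i$.
- **Distribution averaging:** $\mu=\sum_i\lambda_i\pi_i$, for convex weights $\lambda_i$.
- **Logit averaging:** $\mu=\prod_i\pi_i^{\lambda_i}$. This is parameter averaging for log-linear policies, and for squashed Gaussian policies with a linear mean and a common covariance.

The entrywise median of $n$ policies has depth $\lceil n/2\rceil$.

### B. Problem Formulation

We seek the supremum of $\mathcal L(\pi_{\rm mix})$ over all MDPs, all discounts and all $\epsilon_i$-optimal inputs. A rule is *horizon-free* at the given accuracies if this supremum is finite. The answer is governed by the *load*

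$$u=\frac1m\sum_{i=1}^n u_i,\qquad u_i=1-e^{-x_i},\qquad x_i=\epsilon_i/\alpha. \tag{3}$$

## IV. HORIZON-FREE MIXTURE THEOREMS UNDER MERL

**Theorem 1 (Horizon-Free Mixture Bound).** *Let $\mu$ have depth $m$ and load $u<1$. Then $Z\ge z(u)>0$ at every state, and*

$$\mathcal L(\pi_{\rm mix})\le\alpha\,\Phi(u). \tag{4}$$

*Moreover, at every state $s$,*

$$V^*(s)-V^{\pi_{\rm mix}}(s)\le\frac{1}{m(1-\sqrt u)^2}\sum_{i=1}^n\big(V^*(s)-V^{\pi_i}(s)\big). \tag{5}$$

See Appendix A for the proof.

**Remark:** The loss does not compound over communication rounds. Any sequence of segment swaps and logit averages, over any network, produces a normalized geometric mean of the original policies with state-dependent weights. Its table still has depth 1.

For segment mixture, it suffices that each segment *extends* to some $\epsilon_i$-optimal policy. Specialists that are poor outside their own segments can therefore be combined into a near-optimal policy.

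**Theorem 2 (Exactness).** *Let $1\le m<n$ be integers. There are finite two-action MDPs with rewards in $[0,3\alpha]$, $\epsilon_i$-optimal policies $\pi_i$, and a policy $\pi_{\rm mix}$ that agrees with at least $m$ of them at each state, such that the following hold.*

*(a) If all $\epsilon_i=\epsilon$ and $u<1$, then $\mathcal L(\pi_{\rm mix})$ is arbitrarily close to $\epsilon+\alpha(1-m/n)\Phi(u)$.*

*(b) For arbitrary $\epsilon_i$ and all large $H$, the loss is at least $c\alpha\sqrt H$ if $u=1$, and at least $c\alpha H$ if $u>1$. Here $c>0$ does not depend on $H$. For $m=1$, this policy is both a segment mixture and the logit average for any positive weights.*

See Appendix B for the proof.

**Remark:** Taking $m=1$ and $n\to\infty$ in (a) shows that $\Phi(u)$ cannot be lowered at any $u$. For each fixed $n\ge2$ with equal accuracies, (4) is tight for segment mixture within the factor $n/(n-1)$. By (b), segment mixture and logit averaging are horizon-free if and only if $u<1$.

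Distribution averaging behaves differently. Let $\Gamma(x)$ be the supremum of $\mathcal L(\frac1n\sum_i\pi_i)/\alpha$ over all $n$, all MDPs, all discounts and all $\alpha x$-optimal policies.

**Theorem 3 (Distribution Averaging Has No Threshold).** *There is a universal constant $C$ such that*

$$\Gamma(x)\le\exp\big(C(1+x)^3e^{2x}\big)\qquad\text{for all }x>0.$$

*For $x\ge4$, $\Gamma(x)\ge2^{\lfloor e^{x-1}\rfloor-1}-1$. As $x\to0$, $\Gamma(x)=x(1+O(\sqrt x))$.*

See Appendix C for the proof.

**Remark:** Under logit averaging, one agent can suppress an action on behalf of everyone. Under distribution averaging, it cannot. This is why only the former has a threshold, and why a guarantee for one does not carry over to the other.

The method also applies when the policies are good only from the initial distribution. Let $\eta^*=\eta(q)$, and let $\pi_{\rm mix}$ be uniform wherever $Z=0$.

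**Corollary 1.** *Let $\mathcal A$ be finite with counting measure, and put $B=H(R/\alpha+\log|\mathcal A|)$. For arbitrary policies $\pi_i$ and any table of depth $m$,*

$$\eta^*-\eta(\pi_{\rm mix})\le\max\Big\{8,\frac{24Bn}{m}\Big\}\cdot\frac1m\sum_i\big(\eta^*-\eta(\pi_i)\big).$$

The proof is in Appendix A. A factor of order $HR/\alpha$ is unavoidable here. Let the first action choose between two identical absorbing states, each with actions of rewards $R$ and $0$. An agent that avoids one of them and plays badly there loses only $\alpha\log2$ from the start. A segment mixture of this agent with $q$ loses at least $\gamma HR/2$.

## V. POLICY MIXTURE WITH FAULTY NEIGHBORS

### A. Algorithm Design

Suppose that $N$ policies are received. At least $N-f$ of them are $\epsilon$-optimal, where $f<N/2$. The rest may be undertrained or adversarial, and their identities are unknown. A *data-free rule* maps the $N$ policies and the constants $\alpha,\epsilon,\gamma,f$ to a stationary policy, possibly at random. It has no access to the rewards or transitions.

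**Algorithm 1: Rank Mixture**

1. If $(N-f)e^{-\epsilon/\alpha}>\lfloor N/2\rfloor$, let $\mu(a|s)$ be the median of the $N$ numbers $\pi_i(a|s)$.
2. Otherwise, let $\mu(a|s)$ be the $(f+1)$-th largest of them.
3. Output $\pi_{\rm mix}=\mu/Z$.

The median has depth $\lceil N/2\rceil-f$ with respect to $N-f$ reliable policies. The condition in step 1 says that its load is below 1, so Theorem 1 gives

$$\mathcal L(\pi_{\rm mix})\le\alpha\,\Phi\!\left(\frac{N-f}{\lceil N/2\rceil-f}\big(1-e^{-\epsilon/\alpha}\big)\right). \tag{6}$$

Step 2 extends the admissible range of $\epsilon$ as far as any rule can.

**Theorem 4 (Exact Limit of Fault Tolerance).** *Let $1\le f<N/2$ and $\epsilon^\star=\alpha\log\frac{N-f}{f}$.*

*(a) If $\epsilon<\epsilon^\star$, the loss of Algorithm 1 is at most $\alpha$ times a finite quantity that depends only on $N$, $f$ and $\epsilon/\alpha$.*

*(b) If $\epsilon\ge\epsilon^\star$, every data-free rule has worst-case expected loss $\Omega(\alpha H^{1/4})$ as $H\to\infty$. If $\epsilon>\epsilon^\star$, the loss is $\Omega(\alpha\sqrt H)$. This holds already for finite two-action MDPs with rewards in $[0,3\alpha]$.*

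See Appendix D for the proof.

### B. Communication Cost Analysis

Each agent broadcasts its actor once. No critics, samples or advantage estimates are exchanged, and no validation episodes are run.

### C. Complexity Analysis

For finite $\mathcal A$, a decision takes $N$ policy evaluations at the current state and $O(N|\mathcal A|)$ further operations, using linear-time selection. The merged table need not be stored.

## VI. NUMERICAL EXAMPLES AND DISCUSSIONS

Table II collects the thresholds for equal accuracies. The median row is exact by Theorem 2 with $n=N-f$ and $m=(N+1)/2-f$. Indeed, if the faulty agents send the policy $\pi_{\rm mix}$ of that theorem, then $\pi_{\rm mix}$ is the median.

**TABLE II. Exact conditions for horizon-free loss.**

| Rule | Horizon-free if and only if |
|---|---|
| Segment mixture or logit averaging of $n\ge2$ policies | $\epsilon<\alpha\log\frac n{n-1}$ |
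| Uniform distribution averaging, no faults | Always |
| Median, odd $N\ge3$, $f$ faults | $\epsilon<\alpha\log\frac{2(N-f)}{N-1}$ |
| Best data-free rule, $f\ge1$ faults | $\epsilon<\alpha\log\frac{N-f}{f}$ |

Solving (2) gives $\Phi(0.1)\approx0.170$, $\Phi(0.5)\approx2.68$ and $\Phi(0.9)\approx44.0$. With four segments, the number used in [1], the threshold is $\epsilon\approx0.288\alpha$. At $\epsilon=0.01\alpha$, the loss is below $5.5\epsilon$ for every discount, whereas the direct estimate at $\gamma=0.99$ is $100\epsilon$.

The median also amplifies confidence without validation data. Suppose that $N$ independent runs are each $\epsilon$-optimal with probability at least $0.9$, where $\epsilon\le\alpha/12$. By Hoeffding's inequality, at most $N/4$ fail, except with probability $e^{-0.045N}$. In that case $n/m\le3$ and $u\le1/4$, so by (5) the median is $12\epsilon$-optimal.

These results concern the soft objective, and our segments are sets of states. They do not cover arbitrary slices or averages of the hidden weights of a deep network, whose output need not lie between those of its parents.

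## VII. CONCLUSIONS & FUTURE WORK

We have determined when entropy prevents policy mixture from amplifying errors by the horizon. The condition is a sharp threshold in the ratio of accuracy to temperature, both for the common mixing rules and for the best fault-tolerant rule. Open problems include the exact growth rate of $\log\log\Gamma$, the optimal loss just below $\epsilon^\star$, and the fault-tolerance threshold for merged policies with memory.

## APPENDIX: PROOFS

### A. Proofs of Theorem 1 and Corollary 1

We attach a concave potential to each agent's gap. A deviation from $q$ can raise this potential only at a limited rate, and it lowers the potential if the agent deviates at least as far in the same direction.

**Lemma 1.** *Fix $x>0$ and $t\in(0,1)$, and put $v=1-e^{-x}$. On $[0,x]$, define*

$$h(d)=(1-t)v+t(1-e^{-d}),\qquad\psi(d)=v\log\frac{h(d)}{h(0)}.$$

*Then $\psi$ is concave, $\psi(0)=0$, $\psi(x)=-v\log(1-t)$, and $t(1-v)\le\psi'\le t/(1-t)$.*

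*For $d,\hat d\in[0,x]$ and $\xi\ge0$, set*

$$E=\phi(\xi)+\xi(\hat d-d),\qquad T(\rho)=\rho\big(\psi(\hat d)-\psi(d)\big)-\psi'(d)E.$$

*Then $T(\rho)\le v\phi(\rho)$ for all $\rho\ge0$. If $\rho$ lies between $1$ and $\xi$, then $T(\rho)\le(v-t)\phi(\rho)$.*

*Proof.* The function $h$ is positive and concave, so $\psi$ is concave. Also $h(x)=v$ and $\psi'(d)=vte^{-d}/h(d)$. Evaluating at $0$ and $x$ gives the first claims.

Apply (F3) with $y=\log(h(\hat d)/h(d))$ and multiply by $v$:

$$\rho\big(\psi(\hat d)-\psi(d)\big)\le v\phi(\rho)+v\,\frac{h(\hat d)-h(d)}{h(d)}=v\phi(\rho)+\psi'(d)\big(1-e^{d-\hat d}\big).$$

Applying (F3) to $\xi$ and $y=d-\hat d$ gives $1-e^{d-\hat d}\le E$. Hence $T(\rho)\le v\phi(\rho)$, and in particular $T(1)\le0$.

Concavity of $\psi$ gives $T(\xi)\le-\psi'(d)\phi(\xi)$. Now let $\rho=1-\theta+\theta\xi$ with $\theta\in[0,1]$. Since $T$ is affine and $\phi(\rho)\le\theta\phi(\xi)$,

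$$T(\rho)\le-\theta\psi'(d)\phi(\xi)\le-\psi'(d)\phi(\rho).$$

Finally, $\psi'(d)\ge t(1-v)\ge t-v$. ∎

For real $m>0$, say that $\mu$ is *covered $m$ times* if, at every $(s,a)$, the number $\mu(a|s)$ lies between $q(a|s)$ and $\pi_i(a|s)$, endpoints included, for at least $m$ indices $i$. In that case $\mu\le q+\sum_i\pi_i$, so $Z$ is finite.

**Lemma 2.** *The conclusions of Theorem 1 hold whenever $\mu$ is covered $m$ times and $u<1$.*

*Proof.* Fix $t\in(u,1)$. Let $\psi_i$ be the function of Lemma 1 for $x=x_i$. Write $D_i=D_{\pi_i}$ and $\Psi=\sum_i\psi_i(D_i)$.

Fix a state. For each action, apply Lemma 1 to agent $i$ with

$$d=D_i,\qquad\hat d=\mathcal PD_i,\qquad\xi=\pi_i/q,\qquad\rho=\mu/q.$$

The corresponding $E_i$ is $q$-integrable, and by (1),

$$\int qE_i=k_{\pi_i}+\mathcal P_{\pi_i}D_i-D_i=0.$$

The stronger bound of Lemma 1 applies to at least $m$ agents. Therefore

$$\sum_iT_i(\rho)\le\Big(\sum_iu_i-mt\Big)\phi(\rho)=-\tau\phi(\rho),\qquad\tau=m(t-u).$$

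Integrate against $q$. The factors $\psi_i'(D_i)$ do not depend on the action, so the terms containing $E_i$ vanish. By (F2), $\mathcal P\Psi\le\sum_i\psi_i(\mathcal PD_i)$. We obtain

$$\tau\int q\,\phi(\mu/q)+\int\mu\,\mathcal P\Psi\le Z\Psi .$$

If $Z=0$, this reads $\tau\le0$, which is false. Hence $Z>0$, and expanding $\phi$ gives

$$\int q\,\phi(\mu/q)=Zk_{\pi_{\rm mix}}+\phi(Z). \tag{7}$$

Dividing by $Z$,

$$\tau k_{\pi_{\rm mix}}+\tau\,\phi(Z)/Z+\mathcal P_{\pi_{\rm mix}}\Psi\le\Psi. \tag{8}$$

By (F1) and (8), both $D_{\pi_{\rm mix}}$ and $\phi(Z)/Z$ are at most $\Psi/\tau$.

First take $t=1-z$, where $z=z(u)$. Then $t-u=-z\log z>0$ and $\Psi\le-mu\log z$, so $\Psi/\tau\le u/z$. This proves (4). It also gives $\phi(Z)/Z\le\phi(z)/z$. Since $\phi(y)/y$ is strictly decreasing on $(0,1]$, we get $Z\ge z$.

Next take $t=\sqrt u$. The bound $\Psi\le\frac t{1-t}\sum_iD_i$ then gives (5). ∎

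*Proof of Theorem 1.* Where $\mu\le q$, the agents with $\pi_i\le\mu$ cover $\mu$. Elsewhere, the agents with $\pi_i\ge\mu$ cover it. A table of depth $m$ is thus covered $m$ times, and Lemma 2 applies. ∎

*Proof of Corollary 1.* Use Lemma 1 with $t=1/2$ and $1-e^{-x}=m/(8n)$. Put $\bar D_i=\min(D_i,x)$ and $\Psi=\sum_i\psi(\bar D_i)$, so that $\Psi\le\sum_iD_i$. Call a state *bad* if $D_i>x$ there for more than $m/2$ agents.

At a state that is not bad, repeat the proof of Lemma 2 with $\bar D_i$ in place of $D_i$. An agent with $D_i>x$ has $\psi(\mathcal P\bar D_i)-\psi(\bar D_i)\le0$ and can be dropped. Every other agent has $\int qE_i\le0$, and at least $m/2$ of them cover each action. Hence (8) holds with $\tau=m/4-m/8=m/8$.

Let $K=\max\{8,24Bn/m\}/m$ and $g=D_{\pi_{\rm mix}}-K\Psi$. At states that are not bad, $g\le\mathcal P_{\pi_{\rm mix}}g$. At bad states,

$$K\Psi\ge K\cdot\frac m2\cdot\frac{m\log 2}{8n}\ge B\ge D_{\pi_{\rm mix}},$$

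so $g\le0$. Thus $\|g^+\|\le\gamma\|g^+\|$, and $g\le0$ everywhere. Averaging over the initial distribution completes the proof. ∎

### B. Proof of Theorem 2

*The MDP.* Put $b_i=u_i/u$. In both cases of the theorem, $0<b_i<1$ and $\sum_ib_i=m$. Lay arcs $B_1,\dots,B_n$ of these lengths end to end around a circle of circumference 1. Their endpoints cut the circle into cells, each of which lies in exactly $m$ arcs. The cells are the *live* states. Let $w_j$ be the length of cell $j$, and let $\langle\cdot\rangle$ denote the average with weights $w_j$.

There is also an absorbing state $\bot_j$ for each cell, and one more absorbing state $\bot$. At cell $j$, the action *exit* leads to $\bot_j$, and *stay* leads to a cell drawn from $w$. Given $\gamma\ge1/2$ and numbers $\delta_j\in[e^{-H},1/2]$, set

$$r(j,\text{exit})=0,\qquad r(j,\text{stay})=\alpha\log(1-\delta_j),$$

$$r(\bot,\cdot)=-\alpha\log2,\qquad r(\bot_j,\cdot)=-\alpha\log2+\alpha\tfrac{1-\gamma}{\gamma}\log\delta_j .$$

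The soft Bellman equation is solved by $V^*(\bot_j)=(\alpha/\gamma)\log\delta_j$ and $V^*=0$ elsewhere. Hence $q(\text{exit}|j)=\delta_j$, and $q$ is uniform at absorbing states. The rewards lie in $[-3\alpha,0]$, and adding $3\alpha$ changes no gap. The same statements hold if *stay* is redirected to $\bot$, which we use in Appendix D.

Take all $\delta_j=\delta$. The policy with *profile* $(\rho_j)$ exits at $j$ with probability $\delta\rho_j$ and is uniform at absorbing states. For a fixed profile and small $\delta$,

$$k(j)=\delta\phi(\rho_j)+(1-\delta)\,\phi\Big(\frac{1-\delta\rho_j}{1-\delta}\Big)=\delta\phi(\rho_j)+O(\delta^2).$$

By (1), $D(j)=k(j)+\gamma(1-\delta\rho_j)\langle D\rangle$. Consequently,

$$\langle D\rangle=\frac{\delta\langle\phi(\rho)\rangle+O(\delta^2)}{1-\gamma+\gamma\delta\langle\rho\rangle},\qquad\langle D\rangle\le\|D\|\le\langle D\rangle+O(\delta), \tag{9}$$

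with constants that do not depend on $\gamma$. If $\langle\rho\rangle>0$, letting $\gamma\to1$ and then $\delta\to0$ gives $\|D\|\to\langle\phi(\rho)\rangle/\langle\rho\rangle$.

*Part (a).* Fix $0<y<\epsilon/\alpha$, and let $u'=\frac nm(1-e^{-y})$ and $z'=z(u')$. Give agent $i$ the profile $e^yz'$ on $B_i$ and $e^y$ elsewhere. We use the identity

$$\phi(e^y\zeta)-ye^y\zeta=e^y\phi(\zeta)+1-e^y.$$

Since $b_i=m/n$ and $\phi(z')=u'$, it gives $\langle\phi(\rho)\rangle=y\langle\rho\rangle$. Each agent's gap therefore tends to $y$, so the agents are $\epsilon$-optimal near the limit.

The constant profile $e^yz'$ agrees with $m$ agents at each cell. By the same identity, its gap tends to

$$y+\frac{u'-(1-e^{-y})}{z'}=y+\Big(1-\frac mn\Big)\Phi(u').$$

Letting $y\uparrow\epsilon/\alpha$ proves (a).

*Part (b).* Give agent $i$ the profile $0$ on $B_i$ and $1/(1-b_i)$ elsewhere. Then $\langle\rho\rangle=1$ and $\langle\phi(\rho)\rangle=y_i:=-\log(1-b_i)$. We have $y_i\le x_i$, strictly if $u>1$. By (9), there is a constant $C$ such that, for small $\delta\le1/2$,

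$$\|D_i\|\le\frac{y_i}{1+1/(2\delta H)}+C\delta.$$

If $u>1$, a small constant $\delta$ makes this less than $x_i$ for all $i$ and $H$. If $u=1$, take $\delta=c/\sqrt H$ with $c^2<\min_ix_i/(4C)$. For large $H$,

$$\|D_i\|\le x_i-\frac{x_i}{4c\sqrt H}+\frac{Cc}{\sqrt H}<x_i .$$

In both cases $\delta\ge e^{-H}$ for large $H$.

The zero profile agrees with $m$ agents at each cell. It never exits, so its gap is $-H\log(1-\delta)\ge\delta H$. It is also the logit average, because some agent gives *exit* probability zero at each cell. This proves (b). Since the inequalities $\|D_i\|<x_i$ are strict, the zeros can be replaced by sufficiently small positive numbers if finite logits are required. ∎

### C. Proof of Theorem 3

We first compare accumulated costs under two policies.

**Lemma 3.** *Let $\nu,\omega$ be policies, put $b=\mathrm{KL}(\nu\|\omega)$, and suppose that $\|G_\nu b\|\le y$. Let $c\ge0$ and $\lambda>0$.*

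*(a) If $\|G_\omega c\|\le M<1/\lambda$, then $\lambda G_\nu c\le y-\log(1-\lambda M)$.*

*(b) If $\|G_\nu c\|\le M$, then $\lambda G_\omega c\le e^{y+\lambda M}-1$.*

*Proof.* (a) Put $F=G_\omega c$, $h_0=1-\lambda M$ and $h=h_0+\lambda F\le1$. Then

$$\int\omega\,(h_0+\lambda\mathcal PF)=h-\lambda c\le he^{-\lambda c}.$$

By (F4), $\int\nu\log(h_0+\lambda\mathcal PF)\le b+\log h-\lambda c$. For $W=\log(h/h_0)$, fact (F2) now gives $\lambda c+\mathcal P_\nu W\le b+W$. Apply (F1) and $W\le-\log h_0$.

(b) Put $F=G_\nu(b+\lambda c)$, so that $F\le K:=y+\lambda M$. By (F4),

$$F=\lambda c+b+\int\nu\,\mathcal PF\ge\lambda c-\log\int\omega e^{-\mathcal PF}.$$

Hence $\int\omega e^{-\mathcal PF}\ge e^{-F}(1+\lambda c)\ge e^{-F}+\lambda e^{-K}c$. For $W=1-e^{-F}$, fact (F2) gives $\lambda e^{-K}c+\mathcal P_\omega W\le W$. Apply (F1) and $W\le1-e^{-K}$. ∎

If $\|D_\pi\|\le x$, apply part (b) with $\nu=\pi$, $\omega=q$, $c=k_\pi$ and $\lambda\in\{1/x,\,1/\sqrt x\}$. This yields

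$$\|G_qk_\pi\|\le M(x):=\min\Big\{xe^{x+1},\ \sqrt x\,\big(e^{x+\sqrt x}-1\big)\Big\}. \tag{10}$$

**Lemma 4.** *Let $\nu,\sigma$ be policies with $\|D_\nu\|\le y$, $\|G_qk_\sigma\|\le M$ and $\sigma\ge\kappa\nu$, where $M>0$ and $0<\kappa\le1$. Then*

$$\|D_\sigma\|\le\exp\Big\{\big(7+2\log\tfrac1\kappa\big)\big(y+2M(1+y)\big)\Big\}.$$

*Proof.* We first note that

$$(\sqrt\rho-1)^2\le\phi(\rho)\le(3+\log^+\rho)(\sqrt\rho-1)^2. \tag{11}$$

To see this, write $\phi(\zeta^2)=2\zeta^2\log\zeta-\zeta^2+1$. The lower bound follows from $\log\zeta\ge1-1/\zeta$. For $\zeta\le1$, the inequality $\log\zeta\le\zeta-1$ gives $\phi(\zeta^2)\le(2\zeta+1)(\zeta-1)^2$. For $\zeta\ge1$, use $\zeta^2\log\zeta\le(\zeta-1)^2\log\zeta+(2\zeta-1)(\zeta-1)$.

Put $L=3+\log(1/\kappa)$. By (11) and the triangle inequality through $\sqrt q$,

$$\mathrm{KL}(\nu\|\sigma)\le L\int(\sqrt\nu-\sqrt\sigma)^2\le2L(k_\nu+k_\sigma).$$

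Lemma 3(a), with $\omega=q$ and $\lambda=1/(2M)$, gives $\|G_\nu k_\sigma\|\le M_1:=2M(1+y)$. Thus $\|G_\nu\mathrm{KL}(\nu\|\sigma)\|\le2L(y+M_1)$. Lemma 3(b), with $\omega=\sigma$, $c=k_\sigma$ and $\lambda=1$, gives $\|D_\sigma\|\le e^{(2L+1)(y+M_1)}$. ∎

*Proof of Theorem 3.* Let $\sigma=\frac1n\sum_i\pi_i$. By convexity, $k_\sigma\le\frac1n\sum_ik_{\pi_i}\le x$. Hence $\|D_\sigma\|\le Hx<\infty$, and $\|G_qk_\sigma\|\le M(x)$ by (10).

*General upper bound.* Put $\beta=e^{-x}/2$. At each $(s,a)$, at most $\beta n$ agents have $\pi_i>\sigma/\beta$. The table $\min(q,\sigma/\beta)$ is therefore covered $(1-\beta)n$ times, and its load is

$$u=\frac{1-2\beta}{1-\beta}\le1-\beta.$$

Let $\nu$ be its normalization and $z=z(u)$. Lemma 2 gives $\|D_\nu\|\le1/z$ and $\sigma\ge\beta z\nu$. By (11), $z\ge(1-\sqrt u)^2\ge\beta^2/4$. Since $1-u=z(1+\log\frac1z)$, it follows that $1/z=O((1+x)e^x)$. Lemma 4 with $\kappa=\beta z$ now gives $\log\|D_\sigma\|\le C(1+x)^3e^{2x}$.

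*Small $x$.* Here $M=M(x)\le x(1+O(\sqrt x))<1$. Apply Lemma 3(a) with $\nu=\sigma$, $\omega=q$, $c=k_\sigma$, $y=\|D_\sigma\|$ and $\lambda=M^{-1/2}$. Rearranging,

$$\|D_\sigma\|\le\frac{-\log(1-\sqrt M)}{M^{-1/2}-1}\le x\big(1+O(\sqrt x)\big).$$

Identical agents show that $\Gamma(x)\ge x$.

*Lower bound.* Let $\ell=\lfloor e^{x-1}\rfloor-1\ge9$. Take two corridors of $\ell$ states each. The action *advance* moves one step along the current corridor, and from its last state to an absorbing state. The action *switch* moves to the first state of the other corridor. Prescribe $q(\text{switch}|s)=1/(\ell+1)$ in the corridors, and let $q$ and all policies be uniform at the absorbing state. The rewards $r=\alpha\log q$, shifted to be nonnegative, make $q$ optimal.

Agent $i\in\{1,2\}$ always advances in corridor $i$ and always switches in the other. Its gap is at most

$$\log(\ell+1)+\ell\log(1+1/\ell)\le x.$$

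The average of the two agents flips a fair coin, so $k_\sigma=\frac12\log\frac{(\ell+1)^2}{4\ell}\ge\frac12$ in the corridors. From the first state of a corridor, it is absorbed only after $\ell$ consecutive advances, which takes $2^{\ell+1}-2$ steps on average. Letting $\gamma\to1$ gives $\Gamma(x)\ge2^\ell-1$. ∎

### D. Proof of Theorem 4

Put $n=N-f$, $m=N-2f$, $x=\epsilon/\alpha$ and $u=\frac nm(1-e^{-x})$. Then $u-1$ has the same sign as $\epsilon-\epsilon^\star$.

*Part (a).* Step 1 is covered by (6). For step 2, fix $n$ reliable agents and write $\sigma=\mu/Z$. At each $(s,a)$, at least $m$ of them have $\pi_i\le\mu$, and at least one has $\pi_i\ge\mu$.

The table $\min(q,\mu)$ is thus covered $m$ times. By Lemma 2, its mass is at least $z=z(u)$, and its normalization $\nu$ satisfies $\|D_\nu\|\le\Phi(u)$. Since $z\le Z\le n$, we have $\sigma\ge(z/n)\nu$.

Each entry of $\mu$ lies between two reliable entries, so $\phi(\mu/q)\le\sum_i\phi(\pi_i/q)$, where the sum is over the reliable agents. By (7), $k_\sigma\le z^{-1}\sum_ik_{\pi_i}$. By (10), $\|G_qk_\sigma\|\le nM(x)/z$. Lemma 4 now bounds $\|D_\sigma\|$ in terms of $N$, $f$ and $x$ alone.

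*Part (b).* Take the MDP $\mathcal M$ and the $n$ policies from the proof of Theorem 2(b). Thus $\delta$ is a small constant if $u>1$, and $\delta=c/\sqrt H$ if $u=1$. Add $f$ agents with the zero profile. At each cell, exactly $n-m=f$ of the $N$ agents exit with positive probability.

For each cell $j$, let $\mathcal M_j$ be the variant in which *stay* always leads to $\bot$, $\delta_j=e^{-H}$, and all other cells keep the value $\delta$. In $\mathcal M_j$, each agent's gap at a cell equals its one-step divergence there. The $N-f$ agents that do not exit at $j$ therefore have gap $O(\delta)$, which is at most $x$ for small $\delta$. The same $N$ policies are thus an admissible input for $\mathcal M$ and for every $\mathcal M_j$.

Suppose that a rule has expected loss at most $\alpha K$ on all these MDPs. Let $p_j$ be the exit probability of its output at cell $j$. The joint law of the $p_j$ is the same in all of them. In $\mathcal M_j$, the output has $D(j)\ge k(j)\ge Hp_j-\log2$, so

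$$\mathbb E\,p_j\le(K+1)/H.$$

In $\mathcal M$, fact (F3) with $y=-1$ gives $k(j)\ge\delta\phi(p_j/\delta)\ge\delta/2-p_j$. Also $D(j)\ge k(j)+\gamma(1-p_j)\langle D\rangle$. Hence

$$\langle D\rangle\ge\frac{\langle k\rangle}{1/H+\langle p\rangle}\ge\frac{\delta/2}{1/H+\langle p\rangle}-1.$$

By Jensen's inequality, $K+1\ge\delta H/(2(K+2))$. Therefore $K\ge\sqrt{\delta H/2}-2$, and the two choices of $\delta$ give the two claims. ∎
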